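# Iteration Complexity of Non-Ergodic Duality Gaps in Smooth Optimization and Sparse Covariance Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strictly concave maximization problems that are solved through a smooth convex dual. Each dual gradient yields a primal point and a duality gap without averaging. Lu proposed to stop Nesterov's method when this gap is at most $\epsilon$, and left the complexity of the rule open.

We first show that the gap exceeds $\epsilon$ at only $O(\epsilon^{-2/3})$ iterations of the entire run, for all $\epsilon$ at once. This holds if the dual function is smooth on the whole space, and either the norm is Euclidean or the Lipschitz constant is overestimated by a factor of two.

We then prove that, in high dimension, no black-box first-order method has such a guarantee with a smaller exponent, even if it is randomized. For every method, the worst-case expected count is $\Omega(\epsilon^{-2/3}/\log(1/\epsilon))$ for arbitrarily small $\epsilon$. For every method with the optimal $O(1/k^2)$ rate in objective value, it is $\Omega(\epsilon^{-2/3})$ for all small $\epsilon$.

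Finally, we show that Lu's algorithm for sparse covariance selection with eigenvalue bounds takes $\Theta(\epsilon^{-2/3})$ iterations in the worst case to meet his rule for the first time. The hard instances depend on $\epsilon$ and have a narrow eigenvalue interval.

## 1 Introduction

Nesterov's method [12, 13] minimizes a smooth convex function $f$ over a convex set to accuracy $\epsilon$ in $O(1/\sqrt\epsilon)$ iterations. Lu [8] applied it to the duals of non-smooth strictly concave maximization problems, and in particular to the sparse covariance selection problem of d'Aspremont et al. [3]. He showed that a weighted average of the primal points converges at the same rate.

The algorithm that performed best in his experiments does not use this average. Computing $\nabla f(u_k)$ produces a primal point $x(u_k)$, and the algorithm stops once
$$\gamma_k:=f(u_k)-g(x(u_k))\le\epsilon,$$
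where $g$ is the primal objective. We call $\gamma_k$ the *non-ergodic gap*. In covariance selection this rule saves one of the two eigenvalue decompositions per iteration. Lu proved that $\gamma_k\to0$ and observed that the two rules need nearly the same number of iterations. He noted that the complexity of the new rule is unknown [8, Subsection 3.4].

The closest earlier results concern Euclidean spaces. Beck and Teboulle [1] and Necoara and Patrascu [10] proved $O(1/k)$ bounds for the last primal iterate of accelerated dual methods. Kim and Fessler [5] obtained $O(k^{-3/2})$ for a modified dual method. The order $k^{-3/2}$ also appears in upper bounds on the smallest gradient or residual of accelerated methods [9, 14, 16]. Numerical worst-case computations of Taylor et al. [17] indicate that it is the true order for the fast gradient method. On the other hand, a method designed for a prescribed horizon can end with a gradient of order $k^{-2}$ [6, 15]. The exponent $3/2$ might therefore appear to be a defect of particular algorithms.

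Our main result is that this exponent is a limit for all first-order methods when they are judged by their whole run. Let
$$N(\epsilon):=\#\{k\ge0:\ \gamma_k>\epsilon\}.$$
Counting failures for all accuracies simultaneously follows the uniform-PAC criterion of Dann et al. [2]. Under Assumption A below, we show that Nesterov's method satisfies
$$N(\epsilon)=O(\epsilon^{-2/3}),\qquad \frac1K\sum_{k=K}^{2K-1}\gamma_k=O(K^{-3/2}),\qquad \gamma_k=O(1/k).$$
No black-box method, deterministic or randomized, improves either of the first two exponents uniformly in the dimension. No deterministic method improves the third. The first two lower bounds come from one fact: on a suitable family of problems, a query that uncovers a fraction $t$ of the hidden directions has a gap of order at least $t^{3/2}$.

These lower bounds do not concern the *first* iteration with $\gamma_k\le\epsilon$. We settle that question separately for Nesterov's method. On a one-dimensional Huber function, a suitable starting point keeps every gradient large for as long as the upper bound allows. This proves the order observed numerically in [17]. We embed the example in covariance selection and find that the worst-case complexity of Lu's rule is of order $\epsilon^{-2/3}$.

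Section 2 contains the upper bounds, and Section 3 the lower bounds for general methods. Section 4 treats sparse covariance selection. Section 5 gives concluding remarks.

### 1.1 Notation

All spaces have finite dimension. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$, and $t_+=\max\{t,0\}$. Symmetric matrices carry the trace inner product and the Frobenius norm. We write $\|X\|_1=\sum_{ij}|X_{ij}|$. Logarithms are natural.

## 2 Smooth optimization approach

In this section we bound the non-ergodic gap in the setting of [8]. Let $X$ and $U$ be compact convex sets. Let $\phi:X\times U\to\mathbb R$ be continuous, strictly concave in $x$, and convex and differentiable in $u$. The primal and dual problems are
$$\max_{x\in X}\Big\{g(x):=\min_{u\in U}\phi(x,u)\Big\},\qquad \min_{u\in U}\Big\{f(u):=\max_{x\in X}\phi(x,u)\Big\}. \tag{1}$$
They have a common optimal value $f^*$. If $x(u)$ is the maximizer defining $f(u)$, then $\nabla f(u)=\nabla_u\phi(x(u),u)$. Weak duality and convexity of $\phi(x(u),\cdot)$ give
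$$f(u)-f^*\le\gamma(u):=f(u)-g(x(u))\le\max_{v\in U}\langle\nabla f(u),u-v\rangle . \tag{2}$$
The last inequality is an equality when $\phi$ is affine in $u$.

Let $d$ be continuous and $\sigma$-strongly convex on $U$ with respect to $\|\cdot\|$, with minimizer $u_0$ and $d(u_0)=0$. The algorithm uses a constant $L>0$ satisfying the following condition.

**Assumption A.** The function $f$ extends, with its gradient, to a convex differentiable function on the whole space, and one of the following holds there:

- (a) the norm is Euclidean and $\nabla f$ is $L$-Lipschitz;
- (b) the norm is arbitrary and $\nabla f$ is $(L/2)$-Lipschitz.

Put
$$\Lambda=\frac L\sigma\max_U d,\qquad a_k=\frac{k+1}2,\qquad A_k=\sum_{i=0}^ka_i=\frac{(k+1)(k+2)}4 .$$
By strong convexity of $d$, the diameter $\Delta$ of $U$ satisfies $L\Delta^2\le8\Lambda$.

**Smooth Minimization Algorithm** [13, 8]. For $k=0,1,\dots$:

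1. Compute $x(u_k)$ and $\ell_k(v)=f(u_k)+\langle\nabla f(u_k),v-u_k\rangle$.
2. Let $y_k$ minimize $\ell_k(v)+\frac L2\|v-u_k\|^2$ over $U$.
3. Let $z_k$ minimize $\frac L\sigma d(v)+\sum_{i=0}^ka_i\ell_i(v)$ over $U$.
4. Set $u_{k+1}=(A_ky_k+a_{k+1}z_k)/A_{k+1}$.

Let $m_k$ and $\psi_k$ be the optimal values in steps 2 and 3. For $k\ge1$, put $s_k=m_{k-1}-\ell_k(y_{k-1})$. Smoothness gives $m_k\ge f(y_k)\ge f^*$, and convexity then gives $s_k\ge0$.

The first lemma is Nesterov's estimate [13, Theorem 2] with its slack retained.

**Lemma 2.1.** *For all $k\ge0$,*
$$A_km_k+\sum_{i=1}^kA_{i-1}s_i\le\psi_k\le\Lambda+A_kf^*.$$
*In particular, $\sum_{i\ge1}A_{i-1}s_i\le\Lambda$.*

*Proof.* The right inequality follows by evaluating the objective of step 3 at a minimizer of $f$ on $U$. For $k=0$, the left one follows from $d(v)\ge\frac\sigma2\|v-u_0\|^2$. For $k\ge1$, strong convexity gives
$$\psi_k\ge\psi_{k-1}+\tfrac L2\|z_k-z_{k-1}\|^2+a_k\ell_k(z_k).$$
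Evaluate the objective of step 2 at $(A_{k-1}y_{k-1}+a_kz_k)/A_k$. Since $a_k^2\le A_k$,
$$A_km_k\le A_{k-1}\ell_k(y_{k-1})+a_k\ell_k(z_k)+\tfrac L2\|z_k-z_{k-1}\|^2 .$$
Subtracting gives $\psi_k-A_km_k\ge\psi_{k-1}-A_{k-1}m_{k-1}+A_{k-1}s_k$, and induction completes the proof. ∎

We shall use a standard fact. Suppose that $F\ge0$ on the whole space and that $F(v)\le F(y)+\langle\nabla F(y),v-y\rangle+\frac L2\|v-y\|^2$ for all $v$. Minimizing the right side gives
$$\|\nabla F(y)\|_*^2\le2LF(y). \tag{3}$$

**Lemma 2.2.** *For all $k\ge0$, we have $f(u_{k+1})\le f(y_k)+9\Lambda/A_k$.*

*Proof.* Let $\bar\ell=A_k^{-1}\sum_{i\le k}a_i\ell_i$. Step 3 and Lemma 2.1 give
$$\max\{f(y_k),\bar\ell(z_k)\}\le\psi_k/A_k\le\bar\ell(y_k)+\Lambda/A_k .$$
Applying (3) to $f-\bar\ell$ at $y_k$, we obtain
$$\langle\nabla f(y_k),z_k-y_k\rangle\le\frac{\Lambda}{A_k}+\Delta\sqrt{\frac{2L\Lambda}{A_k}}\le\frac\Lambda{A_k}+\frac{4\Lambda}{\sqrt{A_k}} .$$
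Now $u_{k+1}=y_k+\tau(z_k-y_k)$ with $\tau=2/(k+3)\le\min\{1,A_k^{-1/2}\}$. Hence
$$f(u_{k+1})-f(y_k)\le\tau\langle\nabla f(y_k),z_k-y_k\rangle+\tfrac L2\tau^2\Delta^2\le9\Lambda/A_k .$$
∎

**Theorem 2.3.** *Under Assumption A, the gaps $\gamma_k=\gamma(u_k)$ of the Smooth Minimization Algorithm satisfy*
$$\sum_{k\ge1}k^2\gamma_k^2\le(60\Lambda)^2. \tag{4}$$
*Consequently, for all $\epsilon>0$ and $K\ge1$,*
$$N(\epsilon)\le1+23\Big(\frac\Lambda\epsilon\Big)^{2/3},\qquad \frac1K\sum_{k=K}^{2K-1}\gamma_k\le\frac{60\Lambda}{K^{3/2}},\qquad \gamma_K\le\frac{60\Lambda}K .$$

*Proof.* Fix $k\ge1$, and write $y=y_{k-1}$ and $r=\|y-u_{k-1}\|$. Split $s_k=s'+s''$, where
$$s'=f(y)-\ell_k(y)\ge0,\qquad s''=m_{k-1}-f(y)\ge0.$$
By optimality in step 2, the function $\frac L2\|\cdot-u_{k-1}\|^2$ has a subgradient $\xi$ at $y$ such that $\zeta=\nabla f(u_{k-1})+\xi$ satisfies
$$\langle\zeta,y-v\rangle\le0\qquad\text{for all }v\in U. \tag{5}$$
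Note that $\|\xi\|_*=Lr$.

We claim that $\|\nabla f(y)-\zeta\|_*\le3\sqrt{Ls''}$. In case (a), apply (3) to
$$F=\ell_{k-1}+\tfrac L2\|\cdot-u_{k-1}\|^2-f.$$
This function is nonnegative by smoothness of $f$, and it has the required quadratic upper bound by convexity of $f$. Moreover, $F(y)=s''$ and $\nabla F(y)=\zeta-\nabla f(y)$. In case (b), we have $s''\ge Lr^2/4$ and $\|\nabla f(y)-\zeta\|_*\le3Lr/2$. The claim follows in both cases.

Applying (3) to $f-\ell_k$ gives $\|\nabla f(u_k)-\nabla f(y)\|_*\le\sqrt{2Ls'}$. By the Cauchy–Schwarz inequality, $\|\nabla f(u_k)-\zeta\|_*\le\sqrt{11Ls_k}$. From (2), (5) and the two lemmas,
$$\gamma_k\le f(u_k)-f(y)+s'+\max_{v\in U}\langle\nabla f(u_k),y-v\rangle\le\frac{10\Lambda}{A_{k-1}}+\sqrt{88\Lambda s_k}.$$
Since $\sum_{k\ge1}1/A_{k-1}=4$, Minkowski's inequality and Lemma 2.1 yield
$$\Big(\sum_{k\ge1}A_{k-1}\gamma_k^2\Big)^{1/2}\le20\Lambda+\sqrt{88}\,\Lambda\le30\Lambda .$$
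As $A_{k-1}\ge k^2/4$, this proves (4).

Any $m$ distinct positive indices with $\gamma_k>\epsilon$ contribute at least $\epsilon^2m^3/3$ to (4). This gives the bound on $N(\epsilon)$. The second consequence follows from the Cauchy–Schwarz inequality, and the third is immediate. ∎

## 3 Lower bounds for all first-order methods

In this section we show that the exponents in Theorem 2.3 are optimal. Let $\mathcal P$ be the class of problems (1) in which $U$ is a Euclidean unit ball of any dimension, $\phi$ is affine in $u$, and Assumption A(a) holds with $L=1$. On this class, Theorem 2.3 applies with $d=\frac12\|\cdot\|^2$ and $\Lambda=\frac12$.

A *method* is given $X$ and $U$ and makes an infinite sequence of queries $u_0,u_1,\ldots\in U$. The answer to $u$ is $(f(u),\nabla f(u),x(u))$, and the method has no other access to $\phi$. Together with $u_k$, it names an output $\bar u_k\in U$, which need not be queried. Both points are arbitrary measurable functions of the first $k$ answers and a random seed. The quantities $\gamma_k$ and $N(\epsilon)$ refer to the queries.

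### 3.1 A family of hard problems

Fix an integer $M\ge10^4$, and set
$$\delta=\tfrac14M^{-3/2},\qquad G=\delta\sqrt M,\qquad b_i=\delta(M-i)\quad(1\le i\le M).$$
Then $\frac18\le\|b\|\le\frac14$. For a matrix $V$ with orthonormal columns $v_1,\dots,v_M$, define
$$X=\Big\{x\in\mathbb R^M_+:\ \sum_ix_i\le G\Big\},\qquad \phi_V(x,u)=\langle x,V^Tu+b\rangle-\tfrac12\|x\|^2 .$$

The dual function is a smoothed maximum of affine functions, as in [11, 4], and we shall choose $V$ at random, as in [18]. In those constructions the pieces are spaced so that a query uncovers at most one of them. Here they are much closer together. A query may uncover many pieces, but its gap then grows.

The point $x(u)$ is the projection of $V^Tu+b$ onto $X$, and $\nabla f(u)=Vx(u)$. Thus the problem belongs to $\mathcal P$. We have $f\ge0$ everywhere and $f(-Vb)=0$, so $f^*=0$.

Write $w=V^Tu$ and $x=x(u)$. If $x_i>0$, then $w_i>-b_i$. Therefore
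$$\gamma(u)=\langle x,w\rangle+\|x\|\ge\|x\|-\langle x,b\rangle\ge\tfrac34\|x\|=\tfrac34\|\nabla f(u)\|. \tag{6}$$

**Lemma 3.1.** *For every method there is a matrix $V$ with $M+64M^5$ rows for which the following holds with probability at least $1/2$. There are integers $0=J_0<J_1<\dots<J_T$ with $J_{T-1}<M/2\le J_T$ such that, for every $k<T$ and with $j_k=J_{k+1}-J_k$:*

- *(a) $j_k\le2M^{1/4}$;*
- *(b) $|\langle v_i,u_k\rangle|\le\delta$ and $|\langle v_i,\bar u_k\rangle|\le\delta$ for all $i>J_k$;*
- *(c) $\gamma_k\ge\frac1{80}(j_k/M)^{3/2}$.*

*Proof.* Draw $V$ uniformly, independently of the seed. We first define a simulated run and then compare it with the true run.

Given $J=J_k<M/2$ and the query $u_k$, put $w=V^Tu_k$. Let $\hat\lambda$ be the unique solution of
$$\sum_{i\le J}\big(w_i+\delta(\hat\lambda-i)\big)_++\delta\sum_{i=J+1}^\infty(\hat\lambda-i)_+=G. \tag{7}$$
Set $J_{k+1}=\max\{J,\lceil\hat\lambda\rceil\}+1$. Answer the query using the problem with the additional constraints $x_i=0$ for $i>J_{k+1}$. Stop at the first $T$ with $J_T\ge M/2$.

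The second sum in (7) is at least $\frac12(\hat\lambda-J-1)_+^2$ and at most $G/\delta=\sqrt M$. Hence $j_k\le3+\sqrt2M^{1/4}\le2M^{1/4}$, which is (a). In particular, $J_T<M$ and $T<M$.

In the simulated run, the event $\{J_k=J\}$ and the points $u_k,\bar u_k$ on this event depend only on the seed and $v_1,\dots,v_J$. Given these, each $v_i$ with $i>J$ is uniform on the unit sphere of a subspace of dimension at least $64M^5$. By Chebyshev's inequality, each inequality in (b) fails with probability at most $1/(64M^5\delta^2)=1/(4M^2)$. There are at most $2M^2$ such inequalities. So (b) holds throughout with probability at least $1/2$.

Assume this event, and fix $k<T$. Put
$$S(\lambda)=\sum_{i=1}^M\big(w_i+\delta(\lambda-i)\big)_+ .$$
By (b) and (7), $S(\hat\lambda-1)\le G\le S(\hat\lambda+1)$. Thus $S(\lambda)=G$ for some $\lambda$ with $|\lambda-\hat\lambda|\le1$, and $\lambda\le J_{k+1}<M$. The optimality conditions for projection onto $X$, with multiplier $\delta(M-\lambda)\ge0$, show that the true maximizer $x=x(u_k)$ is
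$$x_i=\big(w_i+\delta(\lambda-i)\big)_+ .$$
If $i>J_{k+1}$, then $i\ge\hat\lambda+2$, so $x_i=0$. The simulated answer is therefore the true answer. It follows that the two runs agree on the first $T$ queries.

It remains to prove (c). Write $j=j_k$. Since $\sum_ix_i=G$, we have $\|x\|\ge G/\sqrt M=\delta$. If $j\ge7$, then $\hat\lambda>J+j-2$, so $x_{J+s}\ge\delta(j-4-s)$ for $1\le s\le j-5$. Considering $j\le6$ and $j\ge7$ separately, we get
$$\|x\|^2\ge\delta^2\max\Big\{1,\frac{(j-5)_+^3}3\Big\}\ge\frac{\delta^2j^3}{216}.$$
Now (6) gives $\gamma_k\ge\delta j^{3/2}/20$, which is (c).

By Fubini's theorem, some fixed $V$ has success probability at least $1/2$ over the seed. ∎

### 3.2 Optimality of the exponents

We can now prove the main result.

**Theorem 3.2.** *The following statements hold for every method.*

1. *For every $K$, some problem in $\mathcal P$ has $\sum_{k\ge K}\mathbb E[\gamma_k^{2/3}]\ge1/150$. Consequently, there are no constants $C$ and $\kappa>3/2$ such that $\frac1K\sum_{k=K}^{2K-1}\mathbb E\gamma_k\le CK^{-\kappa}$ for all $K\ge1$ and all problems in $\mathcal P$.*

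2. *There are arbitrarily small $\epsilon>0$ for which some problem in $\mathcal P$ has*
$$\mathbb E N(\epsilon)\ge\frac{\epsilon^{-2/3}}{50\log(1/\epsilon)} .$$

3. *Suppose that $f(\bar u_k)-f^*\le C/k^2$ almost surely for all $k\ge1$ and all problems in $\mathcal P$. Then for every sufficiently small $\epsilon$, some problem in $\mathcal P$ has $\mathbb EN(\epsilon)\ge c\,\epsilon^{-2/3}$, where $c>0$ depends only on $C$.*

4. *If the method is deterministic, there are no constants $C$ and $\kappa>1$ such that $\gamma_k\le Ck^{-\kappa}$ for all $k\ge1$ and all problems in $\mathcal P$.*

*Proof.* 1) Choose $M$ with $2KM^{1/4}\le M/4$. On the event of Lemma 3.1, $\sum_{K\le k<T}j_k\ge M/4$. Hence
$$\sum_{k\ge K}\mathbb E[\gamma_k^{2/3}]\ge\tfrac12\cdot80^{-2/3}\cdot\tfrac14\ge\tfrac1{150}.$$
If the stated bound on averages held, Jensen's inequality would give
$$\sum_{k=K}^{2K-1}\mathbb E[\gamma_k^{2/3}]\le C^{2/3}K^{1-2\kappa/3}.$$
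Sum this over $K,2K,4K,\dots$. As $\kappa>3/2$, the total tends to zero uniformly on $\mathcal P$ as $K\to\infty$, a contradiction.

2) For integers $1\le j\le2M^{1/4}$, let $\epsilon_j=\frac1{100}(j/M)^{3/2}$. On the event of Lemma 3.1, query $k<T$ is counted in $N(\epsilon_j)$ for every $j\le j_k$. Therefore $\sum_j\mathbb EN(\epsilon_j)\ge M/4$.

Let $H=\sum_j1/j\le1+\log(2M^{1/4})$. Some $j$ satisfies
$$\mathbb EN(\epsilon_j)\ge\frac M{4jH}=\frac{(100\epsilon_j)^{-2/3}}{4H}.$$
Since $\log(1/\epsilon_j)\ge\log100+\frac32\log(M^{3/4}/2)\ge2H$, this is at least the stated bound. All the $\epsilon_j$ tend to zero as $M\to\infty$.

3) We may assume $C\ge1$. Work on the event of Lemma 3.1, and let $k=T-1\ge1$. Evaluate $\phi_V(\cdot,\bar u_k)$ at $G$ times the unit vector with index $J_k+1$. By (b),
$$f(\bar u_k)\ge G\delta\Big(\frac M2-2\Big)-\frac{G^2}2\ge\frac{M^{-3/2}}{64}.$$
The assumed rate gives $T\le9\sqrt CM^{3/4}$. So the indices with $j_k<M^{1/4}/(36\sqrt C)$ contribute at most $M/4$ to $\sum_{k<T}j_k\ge M/2$.

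By (a), there are at least $M^{3/4}/8$ other indices. By (c), each of them has $\gamma_k\ge c'M^{-9/8}$, where $c'=(36\sqrt C)^{-3/2}/80$. Taking the largest $M$ with $c'M^{-9/8}>\epsilon$ proves the statement.

4) Suppose that such $C$ and $\kappa$ exist. We place a quadratic wall just beyond the region already visited. A related use of overshooting, for gradient descent, appears in [7].

Let $e=-Vb/\|b\|$. For $\mu\in[0,1]$, consider
$$\phi^\mu((x,s),u)=\tfrac12\Big[\phi_V(x,u)+s(\langle e,u\rangle-\mu)-\tfrac12s^2\Big],\qquad (x,s)\in X\times[0,1].$$
These problems belong to $\mathcal P$. For $\mu=1$ the maximizing $s$ is zero on $U$, so the answers are determined by those for $\phi_V$. Running the method on $\phi^1$ thus defines a deterministic method for $\phi_V$. Choose $V$ for it by Lemma 3.1, and put
$$\mu_k=\max\{0,\langle e,u_0\rangle,\dots,\langle e,u_{k-1}\rangle\}.$$

Suppose that $k\ge1$ and $\eta=\mu_{k+1}-\mu_k>0$. Let $p$ be the dual gradient at $u_k$ for $\phi^1$. By (6), $\|p\|\le\frac43Ck^{-\kappa}$. Replacing $\phi^1$ by $\phi^{\mu_k}$ leaves the first $k$ answers unchanged, so the method still queries $u_k$. The gradient there becomes $p+\eta e/2$. Taking $v=-e$ in the equality case of (2),
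$$Ck^{-\kappa}\ge\langle p+\eta e/2,\ u_k+e\rangle\ge\eta/2-2\|p\|.$$
Thus $\mu_{k+1}-\mu_k\le8Ck^{-\kappa}$ for all $k\ge1$.

Fix $K$, independently of $M$, with $8C\sum_{k\ge K}k^{-\kappa}<1/32$. For large $M$ we have $K\le T$, and parts (a) and (b) of Lemma 3.1 give
$$\mu_K\le8\Big(\delta M\sqrt{2KM^{1/4}}+\delta^2M^2\Big)<1/32 .$$
Hence $\langle e,u_k\rangle<1/16$ throughout the run on $\phi^1$.

However, $\gamma_k\to0$ implies $f(u_k)\to0$. Testing with small multiples of the unit vectors shows that $\limsup_k(\langle v_i,u_k\rangle+b_i)\le0$ for every $i$. Therefore $\liminf_k\langle e,u_k\rangle\ge\|b\|\ge1/8$, a contradiction. ∎

**Remark 3.3.** On the unit ball, $\gamma(u)\le2\|\nabla f(u)\|$. Also, the dual function of $\phi_V$ has a global minimizer in the interior of the ball. Statements 1–3 therefore hold, with other constants, for gradient norms in smooth convex minimization by methods that query inside this ball.

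## 4 Sparse covariance selection

In this section we determine how long Nesterov's method may take to meet Lu's rule for the first time. Subsection 4.1 treats a scalar problem, and Subsection 4.2 embeds it in covariance selection.

### 4.1 Nesterov's method in one dimension

Let $h:\mathbb R\to[-1,1]$ be continuous, odd and nondecreasing, with $h=1$ on $[B,\infty)$. Starting from $u_0=z_{-1}=r$, consider
$$y_k=u_k-h(u_k),\qquad z_k=z_{k-1}-a_kh(u_k),\qquad A_{k+1}u_{k+1}=A_ky_k+a_{k+1}z_k. \tag{8}$$
The positive weights are determined by $A_k=\sum_{i\le k}a_i=a_k^2+\theta a_k$, where $\theta\in\{0,\frac12\}$.

For $\theta=\frac12$, this is the algorithm of Section 2 without constraints, with derivative $h$, $L=1$ and $d(v)=\frac12(v-r)^2$. For $\theta=0$, it is the fast gradient method [12] in its three-sequence form. In both cases,
$$\tfrac12\le a_{k+1}-a_k\le1,\qquad a_k\le k+1,\qquad A_k\le2a_k^2.$$

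For large $r$ the iterates oscillate around zero. We shall choose $r$ so that no crossing produces a small derivative.

**Lemma 4.1.** *There is $R_0$, depending only on $B$, with the following property. For every $R\ge R_0$, some $r\in[0.9R,1.1R]$ gives*
$$|h(u_k)|\ge\tfrac1{10},\qquad |u_k|,|y_k|,|z_k|\le1.1R\qquad\text{for all }k\le R^{2/3}/10 .$$

*Proof.* All asymptotic estimates below are for $R\to\infty$, with constants depending only on $B$. Choose $B_0\in(0,B)$ with $h(B_0)=1/10$. Every iterate is continuous in $r$. We repeatedly use the fact that if the image of a compact interval under a continuous function contains a compact interval, then some compact subinterval is mapped exactly onto it.

*Step 1: motion between crossings.* Fix $k\ge-1$, where $A_{-1}=y_{-1}=0$. For $l>k$, define
$$t_l=A_l-A_k,\qquad c_l=\frac1{t_l}\sum_{j=k+1}^la_j\Big(\frac{a_j}2+\theta\Big),\qquad P_l=\frac{t_l}2+c_l .$$
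The weighted averages $c_l$ are nondecreasing, and $0<c_l\le a_l$ once $a_l\ge1$.

Suppose that $h(u_j)=1$ for $k<j<l$. Put $t_k=0$. Then $z_{j-1}=z_k-t_{j-1}$ for $k<j\le l$. Summing (8) and using $\sum a_jt_{j-1}=\frac12(t_l^2-\sum a_j^2)$ gives
$$u_l=1+\frac{A_k}{A_l}y_k+\frac{t_l}{A_l}(z_k-P_l). \tag{9}$$
We also have
$$z_l+z_k=2(z_k-P_l)+2c_l+a_l(1-h(u_l)). \tag{10}$$

*Step 2: the induction hypothesis.* Call $(I,k)$ a *passage* if $I\subset[0.9R,1.1R]$ is a compact interval of starting points on which:

- (i) $|h(u_j)|\ge1/10$ and $|z_j|\le1.1R$ for all $j\le k$;
- (ii) the range of $u_k$ is $[B_0,B]$ or $[-B,-B_0]$;
- (iii) $z_{k-1}$ varies by at most $a_k/100$;
- (iv) $A_k\ge1.9R$ and $\big||z_k|-R\big|\le4a_kA_k/R$.

For the first passage, use Step 1 with $k=-1$, so that (9) reads $u_l=1+r-P_l$. Let $l$ be the first index with $P_l\ge R$. Then
$$a_l=\Theta(\sqrt R),\qquad 0\le P_l-R\le1.5a_l,\qquad A_l=2R+O(\sqrt R).$$
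Take $I=[P_l-1+B_0,\ P_l-1+B]$. Inductively, $u_j\ge P_l-P_j\ge a_l/2\ge B$ for $j<l$, so (9) applies up to $l$. This gives (ii). Since $z_{l-1}=r-A_{l-1}$, (iii) holds. By (10), $|z_l+R|\le4a_l$, which gives (iv). Finally, (i) holds because $z_j$ decreases from $r$ to $z_l$.

*Step 3: the next passage.* Let $(I,k)$ be a passage with $a_k\le R^{2/3}/10$. We construct a passage $(I',l)$ with $I'\subset I$ and $l>k$.

By (iv), $0.99R\le|z_k|\le1.01R$ on $I$, so $z_k$ has constant sign. Since $h$ is odd, we may negate the trajectory and assume that $p:=z_k>0$. By (ii), $h(u_k)$ varies by $0.9$ on $I$. By (iii) and (8), the range $[p_-,p_+]$ of $p$ therefore has length at least $0.89a_k$.

Let $\omega=a_k/100$, and let $l>k$ be the first index with $P_l\ge p_-+\omega$. Since $P_{k+1}=o(R)$, we have $l\ge k+2$. Then $t_{l-1}\le2P_{l-1}\le2.03R$, so $A_{l-1}\le2.1A_k$. For large $R$, it follows that
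$$a_l\le1.5a_k,\qquad t_l=2P_l-2c_l\ge1.9R,\qquad \frac{a_kt_l}{A_l}\ge3R^{1/3}. \tag{11}$$
Furthermore,
$$c_l-c_{l-1}=\frac{a_l}{t_l}\Big(\frac{a_l}2+\theta-c_{l-1}\Big)\le\frac{a_l}{(l-k)a_k}\cdot\frac{l-k}2<1 .$$
Hence $P_l-P_{l-1}\le0.76a_k$, and $P_l+\omega\le p_-+0.78a_k<p_+$. So there is an interval $I_1\subset I$ on which $p$ has range exactly $[P_l-\omega,P_l+\omega]$.

Let $r\in I_1$ and $k<j<l$. Both $t_j$ and $t_l-t_j$ are at least $a_k$, and one of them is at least $t_l/2$. Also,
$$p-P_j\ge(t_l-t_j)/2-\omega\ge(t_l-t_j)/4.$$
By (11),
$$\frac{t_j}{A_j}(p-P_j)\ge\frac{a_kt_l}{8A_l}\ge2B+2 .$$
As $|y_k|\le B+1$, induction on $j$ using (9) gives $u_j\ge B$ for $k<j<l$. Thus (9) and (10) hold at $l$ throughout $I_1$.

By (11), $t_l\omega/A_l\ge2B+2$. Hence $u_l>B$ where $p=P_l+\omega$, and $u_l<0$ where $p=P_l-\omega$. Choose $I'\subset I_1$ on which $u_l$ has range exactly $[B_0,B]$. This is (ii).

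On $I'$, (9) and (11) give $|p-P_l|\le(2B+2)A_l/t_l=o(a_k)$. Since $z_{l-1}=p-t_{l-1}$, this proves (iii). By (10), $|z_l+p|\le4a_l$, so
$$\big||z_l|-R\big|\le\frac{4a_kA_k}R+4a_l\le\frac{4a_lA_l}R .$$
This proves (iv). Between indices $k$ and $l$, the sequence $z_j$ decreases from $p$ to $z_l\ge-1.1R$, which gives (i).

*Step 4: conclusion.* Repeating Step 3 produces a passage with $k+1\ge a_k>R^{2/3}/10$. Take any $r$ in its interval. Property (i) gives the bounds on $h(u_j)$ and $z_j$. The others follow by induction, because $|y_j|\le\max\{|u_j|,1\}$ and $u_{j+1}$ lies between $y_j$ and $z_j$. ∎

**Corollary 4.2.** *Let $F$ be the Huber function with $F'(t)=\max\{-1,\min\{t/2,1\}\}$, whose minimizer is $0$. For either method (8) with $h=F'$, and every sufficiently large $K$, some starting point $u_0\ne0$ gives*
$$\min_{k\le K}\min\{|F'(u_k)|,|F'(y_k)|\}\ge\frac{|u_0|}{700K^{3/2}} .$$

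*Proof.* Apply Lemma 4.1 with $B=2$ and $R=(10K)^{3/2}$. Since $|y_k|\ge|u_k|/2$, both derivatives are at least $1/20$ in absolute value. Also, $|u_0|\le1.1R\le35K^{3/2}$. ∎

### 4.2 Complexity of the termination criterion

Given $\Sigma\succeq0$ of order $n$, $\rho>0$ and $0<\alpha<\beta$, the problem studied in [3, 8] is
$$\max\big\{\log\det X-\langle\Sigma,X\rangle-\rho\|X\|_1:\ \alpha I\preceq X\preceq\beta I\big\}. \tag{12}$$
It has the form (1) with $\phi(X,U)=\log\det X-\langle\Sigma+\rho U,X\rangle$, where $U$ now denotes a symmetric matrix with entries in $[-1,1]$.

We recall the following from [8, Subsection 3.3]. The maximizer $X(U)$ is obtained by applying a function $\chi$ to the eigenvalues of $\Sigma+\rho U$. Here $\chi(t)=\beta$ for $t\le1/\beta$, and $\chi(t)=\max\{1/t,\alpha\}$ otherwise. The gradient is $\nabla f(U)=-\rho X(U)$. Since $\phi$ is $\beta^{-2}$-strongly concave in $X$, this gradient is $\rho^2\beta^2$-Lipschitz on all symmetric matrices. The gap is
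$$\gamma(U)=\rho\sum_{ij}\big(|X(U)_{ij}|-U_{ij}X(U)_{ij}\big). \tag{13}$$

Lu's algorithm SMACS is the Smooth Minimization Algorithm with $L=\rho^2\beta^2$ and $d(U)=\frac12\|U-U_0\|_F^2$. We take $U_0=0$ and put
$$\Gamma=\rho^2\beta^2n^2/\epsilon .$$
With the averaged criterion, it stops within $\sqrt{2\Gamma}$ iterations [8].

His variant VSMACS uses the criterion $\gamma_k\le\epsilon$ and maintains a working bound $\hat\beta$, initially equal to $\beta$. It coincides with SMACS until the first iterate with $\lambda_{\max}(X(U_k))\le\varsigma_3\beta$, where $\varsigma_3<1$ is a parameter.

**Theorem 4.3.** *Run SMACS from $U_0=0$ with the criterion $\gamma_k\le\epsilon$.*

1. *On every instance of (12), it stops at an index $k\le1+15\,\Gamma^{2/3}$.*

2. *There is an absolute constant $\Gamma_0$ with the following property. Let $n\ge32$ be a power of two, and let $\rho\beta\le n^{-1/2}$ and $\Gamma\ge\Gamma_0$. Then there are $\Sigma\succ0$ and $\alpha\in[\beta/2,\beta)$ such that $\gamma_k>\epsilon$ for all $k\le\Gamma^{2/3}/400$. The same lower bound holds for VSMACS started from $U_0=0$, for every choice of its parameters.*

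*Proof.* Statement 1 is Theorem 2.3 with $\Lambda=\rho^2\beta^2n^2/2$.

For statement 2, replacing $(\Sigma,\rho,\alpha,\beta)$ by $(\beta\Sigma,\beta\rho,\alpha/\beta,1)$ changes neither the dual iterates nor the gaps. So assume $\beta=1$. Let $m=n/2$, let $H$ be a Hadamard matrix of order $m$, and set
$$Q=\frac1{\sqrt m}\begin{pmatrix}0&H\\H^T&0\end{pmatrix},\qquad R=\frac\Gamma{250},\qquad \delta=\frac{\rho\sqrt m}{3R},\qquad \alpha=1-2\delta .$$
Then $Q^2=I$, and $\delta\le1/4$ when $\Gamma_0$ is large.

Let $h$ be the odd function with
$$h(t)=\min\Big\{\frac t{2(1+\delta t)},\ 1\Big\}\qquad(t\ge0).$$
It satisfies the assumptions of Lemma 4.1 with $B=4$. Take $r$ and the scalar sequences $u_k,y_k,z_k$ from that lemma with $\theta=\frac12$, and define
$$\Sigma=(1-\rho)I+\delta rQ .$$
This matrix is positive definite, since $\rho<0.18$ and $\delta r<0.26$.

We claim that, for $k\le R^{2/3}/10$,
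$$U_k=\mathbf 1_{\{k\ge1\}}I+\frac{\delta(u_k-r)}\rho Q,\qquad X(U_k)=(1-\delta|h(u_k)|)I-\delta h(u_k)Q. \tag{14}$$

The first identity implies the second. Indeed, for $k\ge1$ the eigenvalues of $\Sigma+\rho U_k=I+\delta u_kQ$ are $1\pm\delta|u_k|$, and
$$\chi(1-\delta|u_k|)=1,\qquad \chi(1+\delta|u_k|)=1-2\delta|h(u_k)|.$$
For $k=0$ the eigenvalues are $1-\rho\pm\delta r$. Since $m\ge16$, we have $\delta r-\rho\ge0.15\delta R\ge4\delta$. So $\chi$ maps the larger eigenvalue to $\alpha$ and the smaller to $1$, in agreement with $h(r)=1$.

The first identity holds for $k=0$. Assume (14) up to index $k$. Steps 2 and 3 of the algorithm clip the entries of
$$U_k+\rho^{-1}X(U_k)\qquad\text{and}\qquad \rho^{-1}\sum_{i\le k}a_iX(U_i)$$
to $[-1,1]$. The diagonal entries are at least $\alpha/(2\rho)>1$, so they are clipped to $1$. By (8), the off-diagonal parts are $\delta(y_k-r)Q/\rho$ and $\delta(z_k-r)Q/\rho$. Their entries have magnitude at most
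$$\frac{2.2R\delta}{\rho\sqrt m}<\frac34,$$
so they are not clipped. Step 4 now gives the first identity at $k+1$, which proves the claim.

The same estimate bounds the off-diagonal entries of $U_k$ by $3/4$. All terms in (13) are nonnegative. Keeping the $2m^2$ terms in the support of $Q$, we obtain
$$\gamma_k\ge\rho\cdot2m^2\cdot\frac14\cdot\frac{\delta}{10\sqrt m}=\frac{\rho^2n^2}{240R}>\epsilon$$
for all $k\le R^{2/3}/10$. This range contains all $k\le\Gamma^{2/3}/400$.

Finally, (14) gives $\lambda_{\max}(X(U_k))=1=\beta$. Hence VSMACS never changes $\hat\beta$ during these iterations, and it generates the same sequence. ∎

## 5 Concluding remarks

We have shown that Lu's termination criterion has worst-case complexity of order $\epsilon^{-2/3}$ for SMACS. The same exponent is optimal among all black-box first-order methods when every failure of the criterion is counted, for all accuracies at once.

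The loss in Theorem 4.3 is easy to avoid in an implementation. One may test $\gamma_k$ at every iteration and test the averaged criterion only at $k=1,2,4,\dots$. The bound on the averaged gap in [8] holds for every $k$. So SMACS then stops within $O(1+\sqrt\Gamma)$ iterations, with only logarithmically many additional eigenvalue decompositions.

Several questions are not settled here:

- For methods without the optimal objective rate, Theorems 2.3 and 3.2 differ by a logarithmic factor.
- Theorem 2.3 does not cover a non-Euclidean norm used with the exact Lipschitz constant.
- The instances of Theorem 4.3 have active eigenvalue bounds with $\alpha$ close to $\beta$. They give no lower bound for covariance selection without eigenvalue bounds.
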